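# Incremental Learning in ReLU Networks Beyond Orthogonal Data, and the Exact Effect of Width on Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Town et al. (2026) proved that, on orthogonal data, gradient flow for a mildly overparameterized two-layer ReLU network tends to a saddle-to-saddle process as the initialization vanishes. They asked whether this extends to weakly interacting data, and how the learned norm depends on the width. We address both questions. We prove saddle-to-saddle dynamics for weakly interacting data, which include $n$ random inputs in dimension $d\gtrsim n^2$. The result is non-asymptotic, holds for all times, and needs neither a genericity condition on the labels nor an upper bound on the width $m$. For orthogonal data and almost all labels, we identify the limit of the parameters at every width, with a polynomial rate. In that setting we also determine the squared norm of the learned interpolator up to a polylogarithmic additive error. For labels of comparable size, its ratio to the minimum tends to $1+\sqrt2$ throughout $\log n\lesssim m\le e^{o(n)}$, and then decreases to $1$ along an explicit curve.

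## 1 Introduction

A network trained from small weights often learns in stages. Its loss stays nearly constant for a long time, drops quickly, and stalls again. For ReLU networks this behavior is hard to prove, because the flow is nonsmooth and the neurons that are still small carry information from one stage to the next.

Town et al. (2026) gave such a proof for regression on orthonormal inputs. Their main theorem says that the time-rescaled flow converges, on compact sets avoiding the jumps, to a process that activates one neuron at a time. It assumes exact orthogonality, no ties between neurons, and pairwise distinct activation patterns. The last condition restricts random networks to widths $m\ll 2^{n/2}$. They also bound the learned squared norm by $O(\sqrt n)$ when $\log m$ is below roughly $n^{1/8}$. Their conclusion poses two problems: to treat more general data, such as the weakly interacting inputs of Dana et al. (2025), and to quantify the norm as the width becomes exponential.

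**Contributions.** We replace the phase-by-phase analysis of neurons with a monotonicity property of individual samples, which survives correlations between the inputs. Our results can be summarized as follows, where $\alpha$ is the initialization scale.

**Theorem 1 (Informal).** *Let $m\gtrsim\log n$. With high probability over the initialization, the following hold for small $\alpha$.*

1. *On weakly interacting data, each prediction moves from $0$ to its label in a time window of bounded length. Away from these windows and from time $0$, the parameters move exponentially little. Every limit of the accelerated flow is a saddle-to-saddle process that ends at an interpolator.*
2. *On orthonormal data with generic labels, the accelerated flow converges at every width to an explicit process. Away from the jumps, the rate is polynomial in $\alpha$, uniformly up to infinite time.*
3. *In that setting, the learned squared norm equals an explicit function of the labels and of $\log m$, up to an error $O(\|y\|_\infty\log^3 n)$.*

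We also compute the jump times for two classes of non-orthogonal data, one of which contains an open set of datasets. For arbitrary weakly interacting data our estimates hold at every small $\alpha$, but we obtain a limit only along subsequences. Its jump times are expressed through the times at which neurons become active on new samples, which we do not predict in general. These events matter: arbitrarily small correlations can change the limit process.

### 1.1 Related work

**Incremental learning.** Saddle-to-saddle dynamics were studied for deep linear networks by Jacot et al. (2021) and characterized for diagonal ones by Berthier (2023) and Pesme and Flammarion (2023). Kunin et al. (2025) proposed a general heuristic for two-layer networks. Kumar and Haupt (2025) follow smooth homogeneous networks to the first saddle after the origin, and Bantzis et al. (2025) study the first escape of deep ReLU networks. The closest work is Town et al. (2026), from which we take the description of the limit by piecewise affine norm exponents.

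**Orthogonal and nearly orthogonal data.** Dana et al. (2025) proved convergence to zero loss on weakly interacting data. We use two of their observations: a correctly signed neuron cannot deactivate on a badly underfitted sample, and active neurons yield a Polyak–Łojasiewicz inequality. Their result on abrupt transitions concerns orthonormal inputs and neurons with disjoint activation sets. Lai et al. (2026) study implicit bias in high-dimensional regression with a fixed output layer. Frei et al. (2023) and Kou et al. (2023) treat classification.

**Width and norm.** On orthogonal data, Boursier et al. (2022) obtain the minimum norm interpolator when, for each sign, some neuron is initially active on all samples of that sign. Boursier et al. (2026) show that exponential width is necessary for this. Our formula covers all the intermediate widths.

## 2 Setting

We consider the network and loss

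$$h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \mathcal L(\theta)=\frac12\sum_{i=1}^n\big(h_\theta(x_i)-y_i\big)^2,$$

where $\sigma(z)=\max(z,0)$ and $x_i\in\mathbb R^d$. Town et al. divide the loss by $n$, which multiplies all times by $n$. We write $y_S=(y_i)_{i\in S}$ and $I_s=\{i:\operatorname{sgn}y_i=s\}$ for $s=\pm1$.

**Assumption 1.** The inputs are unit vectors, and for all $i$,

$$\epsilon_i\|y\|<|y_i|,\qquad\text{where }\ \epsilon_i=\Big(\sum_{k\ne i}(x_i^\top x_k)^2\Big)^{1/2}.$$

For unit inputs this is weaker than the weak interaction condition of Dana et al. (2025, Assumption 2). Independent uniform inputs on the sphere have $\max_i\epsilon_i^2=O(n/d)$ with high probability, so they satisfy it when $d\gtrsim n^2$ and the labels have comparable magnitudes.

By Cauchy–Schwarz, the matrix $(x_i^\top x_k|y_k|)_{i,k}$ is strictly diagonally dominant. Hence the Gram matrix has smallest eigenvalue $\lambda_{\min}>0$. We set $\gamma=\frac13\min_i(|y_i|-\epsilon_i\|y\|)$.

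**Assumption 2.** We have $a_j(0)=\alpha s_j$ and $w_j(0)=\alpha u_j$, with $s_j=\pm1$, $\|u_j\|=1$ and $u_j^\top x_i\neq0$ for all $i,j$. The *masks* $S_j=\{i\in I_{s_j}:u_j^\top x_i>0\}$ cover $[n]$.

By *random initialization* we mean that the $s_j$ and $u_j$ are independent and uniform. Assumption 2 then holds with probability at least $1-n(3/4)^m$.

**Neuron dynamics.** A *gradient flow* is any locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Solutions exist (Aubin and Cellina, 1984) but need not be unique. Put $z_{ij}=w_j^\top x_i$ and $r_i=y_i-h_\theta(x_i)$. For almost every $t$ there are $\eta_{ij}\in\partial\sigma(z_{ij})$ with

$$\dot a_j=\sum_i r_i\,\sigma(z_{ij}),\qquad \dot w_j=a_j\sum_i\eta_{ij}r_ix_i.\tag{1}$$

Since $\dot z_{ij}=0$ almost everywhere on $\{z_{ij}=0\}$, we have $\frac{d}{dt}\sigma(z_{ij})=\eta_{ij}\dot z_{ij}$. It follows that $\dot{\mathcal L}=-\|\dot\theta\|^2$ and that balancedness is preserved (Du et al., 2018). Thus $a_j=s_jb_j$, where $b_j=\|w_j\|>0$.

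**Fitting and capture times.** Let $P_i=\sum_{j:\,i\in I_{s_j}}b_j\sigma(z_{ij})$ be the contribution to sample $i$ of the neurons of its own sign. Define

$$T_i=\inf\{t:P_i(t)\ge\gamma\},\qquad \kappa_{ij}=\inf\{t:z_{ij}(t)>0\}\quad (i\in I_{s_j}),$$

and $\kappa_{ij}=\infty$ for $i\notin I_{s_j}$. We say that neuron $j$ *captures* sample $i$ at time $\kappa_{ij}$, so it captures its mask at time $0$. A neuron that never captures a sample is *inert*. We write $U(t)=\{i:T_i>t\}$ for the unfitted samples, and $\mathsf d(t)$ for the distance from $t$ to $\{0,T_1,\dots,T_n\}$.

**Acceleration of time.** Throughout, $L=\log(1/\alpha)$ and $\widetilde\theta^\alpha(t)=\theta(Lt)$.

## 3 Limit process

On a plateau with unfitted set $U$, the residual $r_i$ is close to $y_i$ for $i\in U$ and close to $0$ otherwise. Consider a small neuron of sign $s$ that has captured $R\subseteq U\cap I_s$. It is pulled by the samples of $R$, and it may slide along the activation boundaries of samples of the other sign. We will show that its norm grows at the exponential rate

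$$\rho_s(R,U)=\min_{\eta\in[0,1]^{U\cap I_{-s}}}\Big\|\sum_{i\in R}y_ix_i+\sum_{i\in U\cap I_{-s}}\eta_iy_ix_i\Big\|.$$

Vectors of this kind are familiar from early alignment (Maennel et al., 2018; Boursier and Flammarion, 2025). The rate is zero if $R=\emptyset$ and at least $\sqrt{\lambda_{\min}}\min_i|y_i|$ otherwise. Writing $b_j\approx\alpha^{-\ell_j}$, we expect a sample to be fitted once a neuron that has captured it has exponent $0$.

> **Algorithm 1: Construction of the limit process.**
>
> **Input:** times $\kappa^\circ_{ij}\in[0,\infty]$, equal to $0$ for $i\in S_j$ and to $\infty$ for $i\notin I_{s_j}$.
>
> Set $t=0$, $U=[n]$ and $\ell_j(0)=-1$ for all $j$. While $U\neq\emptyset$:
>
> 1. Set $R_j=\{i\in U:\kappa^\circ_{ij}\le t\}$ for all $j$.
> 2. Increase $t$, giving $\ell_j$ the slope $\rho_{s_j}(R_j,U)$, until $t$ reaches the next input time or a negative exponent reaches $0$.
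> 3. For each $i\in U$ such that some $j$ has $\kappa^\circ_{ij}\le t$ and $\ell_j(t)=0$, set $\tau_i=t$ and remove $i$ from $U$.
>
> **Output:** the times $\tau_i$ and the exponents $\ell_j$, extended as constants after the last step.

The algorithm terminates because the masks cover $[n]$. The exponents are nondecreasing and never exceed $0$.

**Orthonormal inputs.** Here we take $\kappa^\circ_{ij}=\infty$ for all $i\notin S_j$. The slopes become $\|y_{S_j\cap U}\|$, as in Town et al. (2026). Let $t_0=0$, and let $t_1<\dots<t_K$ be the distinct values of the $\tau_i$. Put $B_k=\{i:\tau_i=t_k\}$ and $U_k=B_k\cup\dots\cup B_K$. Let $J_k$ be the set of neurons whose exponent first reaches $0$ at $t_k$.

In a wide network, $J_k$ may contain many neurons with the same mask. Their shares are decided at the start of training. For $S_j\ne\emptyset$, define

$$\omega_j(v)=u_j+\sum_{i:\,u_j^\top x_i>0}\big(\sigma(u_j^\top x_i+vs_jy_i)-u_j^\top x_i\big)x_i,\qquad v\ge0.$$

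This is the path of $w_j/\alpha$ when the residuals are frozen at $y$. We have $\|\omega_j(v)\|\ge c(1+v)$ for some $c>0$, and $\|\omega_j(v)\|=v\|y_{S_j}\|+O(1)$. So there is a unique $\varphi_j>0$ with

$$\|y_{S_j}\|\int_0^v\frac{dv'}{\|\omega_j(v')\|}=\log\frac{v}{\varphi_j}+O(1/v)\qquad(v\to\infty).\tag{2}$$

For $j\in J_k$ and $t\ge t_k$, put $\pi_j=\varphi_j/(\sum_{l\in J_k}\varphi_l^2)^{1/2}$ and

$$a_j^\circ(t)=s_j\pi_j\|y_{B_k}\|^{1/2},\qquad w_j^\circ(t)=\pi_j\|y_{B_k}\|^{-1/2}\sum_{i\in B_k}|y_i|x_i.\tag{3}$$

In all other cases $(a_j^\circ(t),w_j^\circ(t))=0$. This defines $\theta^\circ$.

## 4 Saddle-to-saddle dynamics

Our main result applies to every gradient flow, and its constants do not depend on the width or the initialization.

**Theorem 2.** *Under Assumption 1, there are $C,c>0$, depending only on the data, with the following property. If Assumption 2 holds and $m\alpha^2\le\gamma/\sqrt n$, then along every gradient flow all $T_i$ are finite, and*

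$$\big|h_{\theta(t)}(x_i)-y_i\mathbf 1_{t\ge T_i}\big|\le Ce^{-c\,\mathsf d(t)}\qquad\text{for all } i \text{ and } t\ge0,\tag{4}$$

$$\int_{\{t:\ \mathsf d(t)\ge D\}}\|\dot\theta(t)\|\,dt\le Ce^{-cD}\qquad\text{for all }D\ge0.\tag{5}$$

In particular, the trajectory has length at most $C$ and converges to an interpolator. In the rest of this section, the data, $m$ and $(s_j,u_j)_j$ are fixed, and constants may depend on them.

**Corollary 1.** *Under Assumptions 1 and 2, every sequence of gradient flows with $\alpha\to0$ has a subsequence along which the following hold.*

1. *Each $T_i/L$ tends to some $\tau_i\in(0,\infty)$.*
2. *The flow $\widetilde\theta^\alpha$ converges to a process that starts at $0$ and is constant between the $\tau_i$. The convergence is uniform on $\{t\ge0:\min_i|t-\tau_i|\ge\delta\}$ for every $\delta>0$.*
3. *The limit has outputs $y_i\mathbf 1_{t>\tau_i}$. Its last value is an interpolator, and each earlier value is a critical point of $\mathcal L$ that is not a local minimum.*

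To identify the jump times, we exclude two degeneracies.

**Assumption 3.** (i) If $i\in I_{s_j}$, then $\eta_{ij}(t)=0$ for almost every $t<\min(\kappa_{ij},T_i)$. (ii) Every neuron with $S_j=\emptyset$ and $u_j\in\operatorname{span}(x_1,\dots,x_n)$ is inert.

Part (i) rules out sliding along a repelling activation boundary. Flows satisfying it always exist (Appendix E.4). Part (ii) is almost surely vacuous under random initialization when $d>n$.

**Theorem 3.** *Let Assumptions 1–3 hold. Run Algorithm 1 on any input with $|\kappa_{ij}-L\kappa_{ij}^\circ|\le C_0$, where $\infty-\infty=0$. There is $C$, depending on $C_0$ but not on $\alpha$, such that for all small $\alpha$,*

$$|T_i-L\tau_i|\le C\qquad\text{and}\qquad \sup_{t\ge0}\big|\log b_j(Lt)-L\ell_j(t)\big|\le C$$

*for all samples $i$ and all non-inert neurons $j$. Inert neurons satisfy $b_j\le C\alpha$ at all times.*

Ties are allowed in this theorem. In the following cases the input is known before training.

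**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\alpha$ be small. In each case below, every gradient flow satisfies the hypotheses of Theorem 3 with the stated input and with $C_0$ independent of $\alpha$.*

*(a) Suppose $x_i^\top x_k\ge0$ when $y_iy_k>0$, and $x_i^\top x_k=0$ otherwise. Join $i$ and $k$ by an edge when $x_i^\top x_k>0$. Take $\kappa_{ij}^\circ=0$ if the connected component of $i$ meets $S_j$, and $\kappa_{ij}^\circ=\infty$ otherwise.*

*(b) Suppose $x_i^\top x_k\le0$ for all $i\ne k$, and that $\nu=\max_i\sum_{k\ne i}|x_i^\top x_k|$ satisfies $\nu\max_k|u_j^\top x_k|<(1-\nu)\min_k|u_j^\top x_k|$ for all $j$. Take $\kappa_{ij}^\circ=0$ if $i\in S_j$, and $\kappa_{ij}^\circ=\infty$ otherwise.*

In both cases the training predictions and the exponents converge to explicit limits, with no subsequence. Both cases include orthonormal data, and (b) includes an open set of datasets.

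Case (a) shows that captures cannot be ignored. Take positive labels, and let all pairwise inner products equal a small $\epsilon>0$. Then there is exactly one jump. At $\epsilon=0$ there are at least two, unless some mask equals $[n]$.

For orthonormal inputs we also identify the parameters.

**Assumption 4.** For each $k$, all neurons of $J_k$ have the same mask.

This is implied by the assumptions of Town et al., under which each $J_k$ is a singleton. It places no restriction on the width:

**Proposition 2.** *Let the inputs be orthonormal and let $y_1^2,\dots,y_n^2$ be algebraically independent over $\mathbb Q$, as is true for almost every $y$. Then Assumption 2 implies Assumption 4.*

**Theorem 4.** *Let the inputs be orthonormal and the labels nonzero, and let Assumptions 2 and 4 hold. There are $C,c>0$ such that, for all small $\alpha$, every gradient flow satisfies*

$$\big\|\widetilde\theta^\alpha(t)-\theta^\circ(t)\big\|\le C\alpha^{\,c\min(1,\,|t-t_1|,\,\dots,\,|t-t_K|)}\qquad\text{for all }t\ge0.$$

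This contains the main theorem of Town et al. and proves the extension to repeated masks that they anticipated. It also gives a rate, covers infinite time, and does not need their assumption that a preactivation stays at zero once it vanishes.

**Sketch of proof.** While $P_i\le\gamma$, the residual of sample $i$ outweighs its interaction with all other samples. This forces $P_i$ to grow exponentially, up to a fixed factor. So $P_i$ is exponentially small before $T_i$ and bounded below ever after. Between consecutive fitting times, the unfitted samples are therefore a small perturbation, while the fitted ones satisfy a Polyak–Łojasiewicz inequality. This gives Theorem 2.

The residuals then differ from step functions by a bounded amount in $L^1(0,\infty)$. That determines each neuron's norm up to a constant factor and gives Theorem 3. For Theorem 4, we show that the overshoot during a jump is polynomially small, so that neurons with equal masks follow almost the same linear equation.

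## 5 Implicit bias

Let the inputs be orthonormal. Under the hypotheses of Theorem 4, $\lim_{t\to\infty}\theta(t)$ tends to $\theta_{\rm pred}:=\theta^\circ(t_K)$ as $\alpha\to0$. We compare it with a minimum norm interpolator $\theta_{\rm opt}$ (Boursier et al., 2022):

$$\tfrac12\|\theta_{\rm pred}\|^2=\sum_{k=1}^K\|y_{B_k}\|,\qquad \tfrac12\|\theta_{\rm opt}\|^2=\|y_{I_+}\|+\|y_{I_-}\|.$$

For nonempty $I\subseteq[n]$ and $H\ge0$, let $\lambda\in[0,\infty]$ be the unique value for which $p_i=1/(1+e^{-\lambda y_i^2})$ and $q_i=1-p_i$ satisfy

$$\sum_{i\in I}\big(p_i\log(2p_i)+q_i\log(2q_i)\big)=\min(H,|I|\log2).$$

Define $\Phi_\emptyset=0$ and

$$\Phi_I(H)=\sum_{k\ge1}\Big(\sum_{i\in I}y_i^2\,p_i\,q_i^{k-1}\Big)^{1/2}.$$

**Theorem 5.** *There is an absolute constant $C$ with the following property. Take data as in Proposition 2, any width $m$, and any $\chi\ge\log n$. With probability at least $1-n(3/4)^m-Ce^{-\chi}$ over the random initialization, Assumption 2 holds and*

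$$\Big|\tfrac12\|\theta_{\rm pred}\|^2-\Phi_{I_+}(\log m)-\Phi_{I_-}(\log m)\Big|\le C\chi^3\|y\|_\infty.$$

**Proposition 3.** *On $[0,|I|\log2]$, the function $\Phi_I$ decreases strictly from $(1+\sqrt2)\|y_I\|$ to $\|y_I\|$, and it is constant afterwards. Moreover, $|\Phi_I(H')-\Phi_I(H)|\le C\|y\|_\infty\sqrt{|H'-H|}$ for an absolute constant $C$.*

Suppose that $\|y\|\gtrsim\sqrt n\,\|y\|_\infty$ and $n\to\infty$. The two results give

$$\frac{\|\theta_{\rm pred}\|^2}{\|\theta_{\rm opt}\|^2}\longrightarrow1+\sqrt2\quad\text{in probability, whenever }\ 4\log n\le m\le e^{o(n)}.$$

Extra width thus has no first-order effect until it is exponential. Beyond that point the norm does decrease. In the limit of equal label magnitudes, for $m\le2^{|I|}$,

$$\frac{\Phi_I(\log m)}{\|y_I\|}=\frac{1+\sqrt{1-p}}{\sqrt p},\qquad\text{where }p\ge\tfrac12\text{ and }\ p\log(2p)+(1-p)\log(2-2p)=\frac{\log m}{|I|}.$$

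For comparison, Town et al. prove the one-sided bound $\frac12\|\theta_{\rm pred}\|^2\le5(|I_+|^{1/2}+|I_-|^{1/2})\|y\|_\infty$ when $\log m=o(\bar n^{1/8}/\log\bar n)$, where $\bar n=\min(|I_+|,|I_-|)$.

Their proof takes a union bound over the possible orders of activation, which is too costly at large widths. We keep that idea, but first show that only neurons whose initial growth rate is very close to the maximum can ever activate. After an exponential change of measure, the cost of a union bound over these neurons does not depend on $m$.

## 6 Conclusion

Incremental learning in two-layer ReLU networks requires neither exact orthogonality nor mild width. On orthogonal data, we also determined how the learned norm varies over the whole range of widths.

Two questions remain. The first is to predict the capture times for arbitrary weakly interacting data, and to decide whether the limit process is unique there. The second is to let $n$ grow while $\alpha$ is only polynomially small, since Theorem 5 takes $\alpha\to0$ first.

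# Appendix

Differential relations are understood almost everywhere. The constants $C,c>0$ may change from line to line and never depend on $\alpha$.

## A Proof of Theorem 2

In A.1 and A.2, constants depend only on the data. Put $\Gamma=\sqrt n(\|y\|+\gamma)$ and $\beta=1+\Gamma/\gamma$. Each initial output has magnitude at most $m\alpha^2$, and the loss is nonincreasing. Hence $\|r\|\le\|y\|+\gamma$, and (1) gives $|\dot b_j|\le\Gamma b_j$.

Let $N_i=\sum_{j:\,i\notin I_{s_j}}b_j\sigma(z_{ij})$, so that $\operatorname{sgn}(y_i)h_\theta(x_i)=P_i-N_i$.

### A.1 A single sample

**Lemma 1.** *Suppose $P_i\le\gamma$ on $[t,t']$.*

*(a) If $i\in I_{s_j}$ and $z_{ij}(t)>0$, then $\dot z_{ij}\ge\gamma b_j$ on $[t,t']$ and $b_j(t')\ge b_j(t)/\beta$.*

*(b) If $i\notin I_{s_j}$ and $z_{ij}(t')>0$, then $\dot z_{ij}\le-\gamma b_j$ on $[t,t']$ and $b_j(t')\le\beta b_j(t)$.*

*(c) We have $P_i(t')\ge\beta^{-1}e^{\gamma(t'-t)}P_i(t)$ and $N_i(t')\le\beta e^{-\gamma(t'-t)}N_i(t)$.*

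*Proof.* Wherever $z_{ij}>0$,

$$\dot z_{ij}=a_j\Big(r_i+\sum_{k\ne i}\eta_{kj}r_k\,x_k^\top x_i\Big).$$

We have $\operatorname{sgn}(y_i)r_i\ge|y_i|-\gamma$. Since $\epsilon_i<1$, the sum has magnitude at most $\epsilon_i\|r\|\le\epsilon_i\|y\|+\gamma$. So the bracket has the sign of $y_i$ and magnitude at least $\gamma$. Positivity of $z_{ij}$ therefore propagates forwards in case (a) and backwards in case (b), which proves the bounds on $\dot z_{ij}$.

The quantity $b_j+(\Gamma/\gamma)z_{ij}$ lies between $b_j$ and $\beta b_j$. It is nondecreasing in case (a) and nonincreasing in case (b). This proves the bounds on $b_j$.

Finally, $b_j\ge z_{ij}$, so $z_{ij}$ grows in case (a), and decays in case (b), at exponential rate at least $\gamma$. Multiplying by the bounds on $b_j$ and summing over $j$ gives (c). ∎

The masks cover $[n]$, so $P_i(0)>0$, and (c) shows that $T_i<\infty$. It also gives

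$$|h_{\theta(t)}(x_i)|\le\beta\gamma\big(e^{-\gamma(T_i-t)}+e^{-\gamma t}\big)\ \ \text{for }t\le T_i,\qquad P_i(t)\ge\gamma/\beta\ \ \text{for }t\ge T_i.\tag{6}$$

For the second bound, if $P_i(t)<\gamma$, apply (c) from the last earlier time at which $P_i=\gamma$.

### A.2 A single plateau

Let $T<T'$ be consecutive elements of $\{0,T_1,\dots,T_n,\infty\}$. On $[T,T')$ the set $U=U(t)$ is constant. Let $F=[n]\setminus U$ and

$$E(t)=e^{-\gamma(t-T)}+e^{-\gamma(T'-t)},\qquad \Delta(t)=\mathcal L(\theta(t))-\tfrac12\|y_U\|^2.$$

By (6), $\Delta=\frac12\|r_F\|^2+O(E)$. Since $\sum_j\eta_{ij}^2b_j^2\ge P_i$, we also have

$$-\dot\Delta=\|\dot\theta\|^2\ge\sum_j\|\dot w_j\|^2\ge\lambda_{\min}\sum_{i,j}\eta_{ij}^2b_j^2r_i^2\ge\frac{\lambda_{\min}\gamma}{\beta}\|r_F\|^2.$$

Thus $\dot\Delta\le-c_1\Delta+CE$ for some $c_1\in(0,\gamma/2]$. As $|\Delta(T)|\le C$, Grönwall's inequality gives $\Delta(t)\le Ce^{-c_1\mathsf d(t)}$. Together with $\Delta=\frac12\|r_F\|^2+O(E)$, this yields

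$$|\Delta(t)|+\|r_F(t)\|^2\le Ce^{-c_1\mathsf d(t)}.$$

This proves (4) for $i\in F$, and (6) proves it for $i\in U$.

If $[t,t']\subseteq[T,T']$ has length at most $1$, Cauchy–Schwarz gives

$$\int_t^{t'}\|\dot\theta\|\le\big(\Delta(t)-\Delta(t')\big)^{1/2}\le Ce^{-c_1\mathsf d(t)/2}.$$

Summing over consecutive unit intervals in $[T+D,T'-D]$, and over the at most $n+1$ plateaus, proves (5). ∎

### A.3 Proof of Corollary 1

We have $P_i(t)\le m\alpha^2e^{2\Gamma t}$ and $P_i(0)\ge c\alpha^2$. With Lemma 1(c), these give

$$L/\Gamma-C\le T_i\le2L/\gamma+C.\tag{7}$$

Pass to a subsequence along which every $T_i/L$ converges, to $\tau_i$ say. By (5), the flows are uniformly bounded. Their variation tends to zero on every closed interval of accelerated time, bounded or not, that avoids $0$ and the $\tau_i$. Also, $\theta\to0$ uniformly on $[0,L/(2\Gamma)]$. A further subsequence that converges at one point of each plateau gives item 2, and (4) identifies the outputs.

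By (5), each plateau contains times at which $\dot\theta\in-\partial\mathcal L(\theta)$ tends to zero. The graph of $\partial\mathcal L$ is closed, so each limit value is critical.

Consider a plateau time $t<\tau_i$, and choose $j$ with $i\in S_j$. Lemma 1(a) gives

$$C\ge z_{ij}(T_i)\ge(\gamma/\beta)\,b_j(Lt)\,(T_i-Lt).$$

So neuron $j$ is zero in the limit. By linear independence, we can give it arbitrarily small weights that move output $i$ from $0$ towards $y_i$ and change no other output. The limit value is therefore not a local minimum. ∎

## B Proof of Theorem 3

Put $\varepsilon(t)=\sum_i|r_i(t)-y_i\mathbf 1_{t<T_i}|$. Theorem 2 gives $\int_0^\infty\varepsilon\le C$ and $b_j\le C$.

### B.1 Growth of a neuron

Let $j$ be non-inert. Then $b_j\ge c\alpha$ on $[0,\min_iT_i]$. If $S_j\ne\emptyset$, this follows from Lemma 1(a). Otherwise it follows from Assumption 3(ii), because the component of $w_j$ orthogonal to the inputs is constant. Since $z_{ij}(0)\le\alpha$, Lemma 1(b) and (7) yield a constant $\bar t$ such that

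$$z_{ij}(t)\le0\qquad\text{for }i\notin I_{s_j}\text{ and }\bar t\le t\le T_i.\tag{8}$$

Let $R_j(t)=\{i\in U(t):\kappa_{ij}\le t\}$.

**Lemma 2.** *For non-inert $j$, uniformly in $t\ge0$,*

$$\log b_j(t)=-L+\int_0^t\rho_{s_j}\big(R_j(t'),U(t')\big)\,dt'+O(1).$$

*The upper bound holds for every $j$.*

*Proof.* By symmetry, take $s_j=1$. Abbreviate $R=R_j(t)$, $U=U(t)$ and $\rho=\rho_+(R,U)$. Put $g=\sum_{i\in U}y_i\sigma(z_{ij})$, so that $|\dot b_j-g|\le\varepsilon b_j$. By Lemma 1(a), except at finitely many times, a sample $i\in U\cap I_+$ has $z_{ij}>0$ exactly when $i\in R$.

Let $V^*$ be the vector attaining the minimum that defines $\rho$. For $y_i<0$ and $\eta\in[0,1]$ we have $y_i\sigma(z)\le\eta y_iz$. Hence $g\le w_j^\top V^*\le\rho b_j$. So $\dot b_j\le(\rho+\varepsilon)b_j$, which gives the upper bound.

For the lower bound, note that $\log b_j$ changes by $O(1)$ on $[0,\bar t]$. Split $[\bar t,\infty)$ into at most $2n+1$ intervals on which $R$ and $U$ are constant. By (8), $0\le g\le\rho b_j$ on each of them. If $R=\emptyset$, then $\rho=0$ and $\dot b_j\ge-\varepsilon b_j$.

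If $R\ne\emptyset$, then $\rho\ge c$. Put $V=\sum_{i\in U}\eta_{ij}y_ix_i$. By Assumption 3(i), $V$ is admissible in the definition of $\rho$, so $\|V\|\ge\rho$. Since $\|\dot w_j-b_jV\|\le\varepsilon b_j$,

$$\dot g=V^\top\dot w_j\ge(\rho^2-C\varepsilon)b_j.$$

The function $f=\rho b_j+g$ lies in $[\rho b_j,2\rho b_j]$ and therefore satisfies $\dot f\ge(\rho-C\varepsilon)f$. Integrating gives the lower bound, with a bounded loss on each interval. ∎

The upper bound gives $b_j\le C\alpha$ for inert neurons.

### B.2 Jump times

Write $\hat T_i=L\tau_i$ and $\hat\ell_j(t)=L\ell_j(t/L)$. Number the samples so that $T_i^-=\min(T_i,\hat T_i)$ is nondecreasing. We prove $|T_i-\hat T_i|\le C$ by induction on $i$.

Before $T_i^-$, the samples $i,\dots,n$ are unfitted both in the flow and in the algorithm. The fitting times of the other samples agree up to $O(1)$ by induction, and so do all capture times. The sets that determine the slopes thus agree on $[0,T_i^-]$ outside a set of bounded measure. By Lemma 2,

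$$\log b_j(T_i^-)=\hat\ell_j(T_i^-)+O(1)\qquad\text{for all non-inert }j.\tag{9}$$

Suppose $T_i\le\hat T_i$. Since $P_i(T_i)=\gamma$, some $j$ has $\kappa_{ij}\le T_i$ and $b_j(T_i)^2\ge\gamma/m$. By (9), $\hat\ell_j(T_i)\ge-C$. This function has slope at least $c$ on $(T_i+C_0,\hat T_i)$ and never exceeds $0$. Hence $\hat T_i-T_i\le C$.

Suppose $\hat T_i<T_i$. Some $j$ has $\kappa_{ij}\le\hat T_i+C_0$ and $\hat\ell_j(\hat T_i)=0$. By (9), $b_j(\hat T_i)\ge c$. Lemma 2 then gives $\log b_j(T_i)\ge c(T_i-\hat T_i-C_0)-C$. Since $b_j\le C$, we obtain $T_i-\hat T_i\le C$.

This completes the induction. The sets now agree on all of $[0,\infty)$ outside a set of bounded measure, so Lemma 2 gives the claim on the exponents. ∎

## C Proof of Theorem 4

Theorem 3 applies by Proposition 1(b) with $\nu=0$. Call a quantity *negligible* if it is $O(\alpha^c)$ for some $c>0$. Multiplication by a power of $L$ preserves this property.

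For orthonormal inputs, $\dot z_{ij}=a_j\eta_{ij}r_i$. A preactivation that starts negative is constant, and one that starts positive stays nonnegative. With (8), this gives

$$b_j^2=\sum_i\sigma(z_{ij})^2+O(\alpha^2),\qquad \sigma(z_{ij})=0\ \text{ on }[\bar t,T_i]\ \text{ if }S_j\neq\emptyset\text{ and }i\notin S_j.\tag{10}$$

Let $\mu_k=L(t_{k-1}+t_k)/2$ for $k\le K$, and $\mu_{K+1}=L(t_K+1)$. For $S_j\ne\emptyset$, put $Z_j^k=\varphi_j^{-1}\big(b_j,(z_{ij})_{i\in S_j\cap U_k}\big)$. We prove the following for $k=1,\dots,K+1$.

**Hypothesis $k$.** At time $\mu_k$:

1. the difference $\theta-\theta^\circ(\mu_k/L)$ is negligible;
2. for all $q\ge k$ and $j,j'\in J_q$, the ratio $\|Z_j^k-Z_{j'}^k\|/b_j$ is negligible.

This implies the theorem. Indeed, Theorem 3 shows that $\theta$ is negligible on $[0,\mu_1]$. At later times, (5) and $|T_i-L\tau_i|\le C$ extend item 1 across each plateau with the stated error. Within bounded distance of a time $Lt_k$, boundedness of $\theta$ suffices.

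### C.1 Basis case

Item 1 was just noted. It also shows that $r-y$ is negligible on $[0,\mu_1]$. For $S_j\ne\emptyset$, put $v_j(t)=\alpha^{-1}\int_0^tb_j$. Integrating each preactivation gives

$$w_j/\alpha=\omega_j(v_j)+O(\alpha^cv_j),$$

where we use that a preactivation with $i\notin I_{s_j}$ stays at zero once it gets there, by Lemma 1(b). Hence $\dot v_j=\|\omega_j(v_j)\|(1+O(\alpha^c))$. Separating variables and using (2),

$$v_j(\mu_1)=\varphi_j\,e^{\|y_{S_j}\|\mu_1}\big(1+O(\alpha^c)\big).$$

So $Z_j^1(\mu_1)$ equals $\alpha e^{\|y_{S_j}\|\mu_1}\big(\|y_{S_j}\|,(|y_i|)_{i\in S_j}\big)$ up to a negligible relative error. This vector depends only on the mask, which proves item 2.

### C.2 Crossing a jump

Assume Hypothesis $k$ for some $k\le K$. Write $J=J_k$, $B=B_k$ and $F=[n]\setminus U_k$. By Assumption 4, $B=S_j\cap U_k$ for each $j\in J$. By symmetry, take $B\subseteq I_+$.

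Call the neurons of $J_1\cup\dots\cup J_{k-1}$ *old*. Their masks lie in $F$. By Theorem 3, the neurons that are neither old nor in $J$ are negligible up to time $\mu_{k+1}$.

Let $T^*=\min_{i\in B}T_i=Lt_k+O(1)$. Let $T^+=T^*+\delta L<\mu_{k+1}$, where $\delta>0$ is a small constant chosen below. Let $T^\dagger$ be the minimum of $T^+$ and the first time at which $z_{ij}=0$ for some neuron $j$ and some $i\in B\cap S_j$. Lemma 1(a) gives $T^\dagger>T^*$. We work on $[\mu_k,T^\dagger]$.

Put $\bar y=y_B/\|y_B\|$. For $j\in J$, write $(z_{ij})_{i\in B}=\zeta_j\bar y+z_j^\perp$ with $z_j^\perp\perp\bar y$, and note that $\zeta_j\ge0$. Define $A=\sum_{j\in J}\zeta_j^2$ and

$$\xi=\|r_F\|+\sum_{j\in J}\Big(\|z_j^\perp\|+\sum_{i\in F}\sigma(z_{ij})\Big)+\sum_{j\text{ old}}\sum_{i\in B}\sigma(z_{ij}).$$

By Theorems 2 and 3 and by (10), $\xi(\mu_k)$ is negligible. Choose $c_0\in(0,1)$ so that $\xi(\mu_k)$ and the negligible neurons above are $O(\alpha^{c_0})$. Set $\Xi(t)=\alpha^{c_0}+\sup_{[\mu_k,t]}\xi$.

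*Overshoot.* By (10), old neurons and neurons of $J$ are inactive on $U_k\setminus B$. Hence $b_j=\zeta_j+O(\Xi)$ for $j\in J$, and

$$r_B=(\|y_B\|-A)\,\bar y+O(\Xi).\tag{11}$$

Therefore

$$\|\dot z_j^\perp\|\le Cb_j\Xi,\qquad \dot A=2\Big(\sum_{j\in J}b_j\zeta_j\Big)\big(\|y_B\|-A+O(\Xi)\big).$$

Since $A(\mu_k)$ is negligible and $\Xi$ is nondecreasing, $A\le\|y_B\|+C\Xi$. By (11), $r_i\ge-C\Xi$ for all $i\in B$.

If $S_j\ne\emptyset$ and $i\in B\setminus S_j$, then either $z_{ij}$ is a negative constant or $a_j<0$. Using (10) before $T^*$, we obtain

$$\tfrac{d}{dt}\sigma(z_{ij})\le Cb_j\,\Xi\,\mathbf 1_{t\ge T^*}.\tag{12}$$

*Fitted samples.* For $i\in F$ we have $|\dot z_{ij}|\le b_j\xi$. Split $\dot a_j=f_j+f_j'$ into its sums over $F$ and over $U_k$. Since $\dot r_i=-\sum_j\eta_{ij}^2b_j^2r_i-\sum_j\sigma(z_{ij})\dot a_j$,

$$\frac12\frac{d}{dt}\|r_F\|^2\le-\sum_jf_j(f_j+f_j')\le C\|r_F\|\sum_j\Big(\sum_{i\in F}\sigma(z_{ij})\Big)\Big(\sum_{i\in U_k}\sigma(z_{ij})\Big).$$

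The $j$-th summand is at most $C\xi\mathbf 1_{t\ge T^*}$ if $j$ is old, at most $Cb_j\xi$ if $j\in J$, and $O(\alpha^{2c_0})$ otherwise. Collecting the bounds on the terms of $\xi$ gives

$$\Xi(t)\le C\alpha^{c_0}+C\int_{\mu_k}^t\Big(\sum_{j\in J}b_j(t')+\mathbf 1_{t'\ge T^*}\Big)\Xi(t')\,dt'.$$

For $j\in J$ and $t\le T^*$, Theorem 3 gives $b_j(t)\le Ce^{-c(T^*-t)}$. The weight in the integral thus has total mass at most $C(1+\delta L)$. By Grönwall's inequality, $\Xi\le C\alpha^{c_0-C\delta}$, with $C$ independent of $\delta$.

*No deactivation.* Let $j$ be any neuron and let $i\in B\cap S_j$. Lemma 1(a) gives $z_{ij}(T^*)\ge\gamma\int_{T^*-1}^{T^*}b_j\ge cb_j(T^*)$. On $[T^*,T^\dagger]$ we have $\dot z_{ij}\ge-C\Xi\,\alpha^{-\Gamma\delta}b_j(T^*)$. Fix $\delta$ so small that $\Xi\,\alpha^{-\Gamma\delta}$ is negligible. Then $z_{ij}(T^\dagger)>0$, and so $T^\dagger=T^+$.

*End of the jump.* On $[T^+,\mu_{k+1}]$ we have $\mathsf d(t)\ge cL$. By Theorem 2, both $r_{F\cup B}$ and the variation of $\theta$ are negligible there. In particular, (11) shows that $A(T^+)-\|y_B\|$ is negligible.

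### C.3 Neurons with equal masks

Let $j,j'\in J_q$ with $q\ge k$, and let $S$ be their common mask. On $[\mu_k,T^+]$ their preactivations on $S\cap U_k$ are positive. Both $Z_j^k$ and $Z_{j'}^k$ therefore solve

$$\dot Z=\mathsf M(t)Z+O(\alpha^cb_j),\qquad \mathsf M=s_j\begin{pmatrix}0&r_{S\cap U_k}^\top\\ r_{S\cap U_k}&0\end{pmatrix}.$$

To justify the error term, note that Lemma 2 gives $b_{j'}\asymp b_j$, and $b_j(t')\le Cb_j(t)$ for $t'\le t$. The samples of $F$ have negligible residuals. Those of $B\setminus S$ are controlled by integrating (12). The other samples outside $S$ contribute nothing, by (10).

We have $\|\mathsf M(t)\|\le\|y_{S\cap U(t)}\|+\varepsilon(t)$. By Lemma 2, the propagator from $t'$ to $t$ has norm at most $Cb_j(t)/b_j(t')$. Variation of constants now shows that $\|Z_j^k-Z_{j'}^k\|/b_j$ stays negligible up to $T^+$.

If $q>k$, repeat this argument on $[T^+,\mu_{k+1}]$ with $U_{k+1}$ in place of $U_k$, using that $r_{F\cup B}$ is negligible there. This proves item 2 of Hypothesis $k+1$.

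For $q=k$, we find that the ratios $b_j/\varphi_j$, $j\in J$, agree at $T^+$ up to negligible errors. Since $\xi$ and $A-\|y_B\|$ are negligible at $T^+$, these neurons are negligibly close to (3).

Old neurons move negligibly on $[\mu_k,T^+]$. Their preactivations have derivative $O(\xi)$ on $F$ and magnitude $O(\xi+\alpha)$ outside $F$. Finally, $\theta$ moves negligibly on $[T^+,\mu_{k+1}]$. This proves item 1. ∎

## D Proof of Theorem 5

All constants in this section are absolute. We may assume that $\chi$ exceeds a large constant, since otherwise the statement is vacuous. The blocks $B_k$ do not change when $y$ is scaled, so we take $\|y\|_\infty=1$. Statements about Algorithm 1 are made on the event that Assumption 2 holds.

The algorithm treats the two signs separately. Fix $s$ with $I=I_s\ne\emptyset$. Call a neuron of sign $s$ a *winner* if its exponent reaches $0$. Choose one winner $j_1,\dots,j_{K'}$ from each jump of this sign, in order. By Proposition 2, the corresponding blocks are $S_{j_k}\setminus\bigcup_{l<k}S_{j_l}$. Let $\Sigma$ be the sum of the norms of their label vectors. It suffices to show that $\Sigma=\Phi_I(\log m)+O(\chi^3)$ outside an event of probability $Ce^{-\chi}$.

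Put $H=\max(\log m-44\chi,0)$ and $M=\lceil3\chi\rceil$, so that $n2^{-M}\le e^{-\chi}$. If $H\ge|I|\log2$, then some neuron has mask $I$, except with probability $\exp(-e^{44\chi}/2)$. That neuron wins first, so $\Sigma=\|y_I\|=\Phi_I(\log m)$.

From now on $H<|I|\log2$, and $\lambda,p_i,q_i$ are the values associated with $H$. Given that a neuron has sign $s$, its mask follows the uniform law $\mathsf P$ on subsets of $I$. Let $\mathsf Q$ be the law that includes each $i$ independently with probability $p_i$. Then

$$W(S):=\log\frac{\mathsf Q(S)}{\mathsf P(S)}=H+\lambda\sum_{i\in I}y_i^2(\mathbf 1_{i\in S}-p_i).\tag{13}$$

### D.1 Only nearly maximal neurons win

**Lemma 3.** *Let $Y_j=\|y_{S_j}\|^2$, and let $Y_*$ be its maximum over neurons of sign $s$. If the masks of a set $\mathcal C$ of such neurons cover $I$, then every winner $j$ satisfies*

$$Y_*-Y_j\le2\sum_{l\in\mathcal C}(Y_*-Y_l).$$

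*Proof.* The first jump of sign $s$ occurs at time $Y_*^{-1/2}$. At that time $-\ell_j$ equals $d_j=1-\sqrt{Y_j/Y_*}$, and

$$\frac{Y_*-Y_j}{2Y_*}\le d_j\le\frac{Y_*-Y_j}{Y_*}.$$

The covering property gives, at all times,

$$\dot\ell_j\le\|y_{I\cap U}\|\le\sum_{l\in\mathcal C}\|y_{S_l\cap U}\|=\sum_{l\in\mathcal C}\dot\ell_l.$$

After the first jump, the exponent of a winner $j$ gains $d_j$, while that of $l$ gains at most $d_l$. Hence $d_j\le\sum_{l\in\mathcal C}d_l$. ∎

**Lemma 4.** *We have $\mathsf Q(|W-H|\le41\chi)\ge e^{-\chi}/2$.*

*Proof.* Call $i$ heavy if $\lambda y_i^2>2\chi$. Since $q_i\le e^{-\lambda y_i^2}$, all heavy indices belong to $S$ with probability at least $1-ne^{-2\chi}\ge1/2$. Their total contribution to (13) is then between $0$ and $2\chi ne^{-2\chi}\le1$.

The other indices contribute $2\chi X$, independently of the heavy ones. Here $X$ is a sum of independent centered variables bounded by $1$, with variance $\varsigma^2\le n/4$. If $\varsigma\le10$, Chebyshev's inequality gives $\mathsf Q(|X|\le20)\ge3/4$.

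If $\varsigma>10$, we use the Berry–Esseen theorem: the distribution function of $X/\varsigma$ is within $1/\varsigma$ of the standard normal one. The normal density exceeds $0.24$ on $[-1,1]$, so $\mathsf Q(|X|\le10)\ge(4.8-2)/\varsigma\ge e^{-\chi}$. ∎

**Lemma 5.** *Outside an event of probability $Ce^{-\chi}$, every winner satisfies $W(S_j)\ge\log m-C_1\chi^2$, for an absolute constant $C_1$.*

*Proof.* If $H=0$, then $W=0\ge\log m-44\chi$. Suppose $H=\log m-44\chi$. Call a neuron of sign $s$ a *leader* if $W(S_j)\ge H-41\chi$. By Lemma 4,

$$\mathsf P(W\ge H-41\chi)\ge e^{-H-41\chi}\cdot\tfrac12e^{-\chi}=\frac{e^{2\chi}}{2m}.$$

The number of leaders is thus binomial with mean at least $e^{2\chi}/4$. By Chebyshev's inequality, there are at least $M$ leaders except with probability $Ce^{-\chi}$.

Given the set of leaders, their masks are independent with law $\mathsf P(\,\cdot\mid W\ge H-41\chi)$. The conditioning event is preserved by adding elements to $S$, so each $i$ belongs to such a mask with probability at least $1/2$. The first $M$ leaders therefore cover $I$, except with probability $n2^{-M}\le e^{-\chi}$.

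Let $W_*$ be the maximum of $W(S_j)$ over neurons of sign $s$. Since $\mathbb E_{\mathsf P}e^W=1$, Markov's inequality gives $W_*\le\log m+\chi$ except with probability $e^{-\chi}$.

On these events, $W_*\ge\log m-85\chi$, and every leader is within $86\chi$ of $W_*$. By (13), $W(S_j)$ equals $\lambda Y_j$ plus a constant. Lemma 3 therefore gives $W_*-W(S_j)\le172M\chi$ for every winner. ∎

### D.2 A union bound independent of the width

Let $k\le M$, and let $\mathcal E$ be a family of $k$-tuples of subsets of $I$. Consider the event that some $k$ distinct neurons of sign $s$ all satisfy $W(S_j)\ge\log m-C_1\chi^2$ and have their tuple of masks in $\mathcal E$. Its probability is at most

$$m^k\big(e^{C_1\chi^2}/m\big)^k\,\mathsf Q^{\otimes k}(\mathcal E)\le e^{4C_1\chi^3}\,\mathsf Q^{\otimes k}(\mathcal E).\tag{14}$$

For a tuple $(S^1,\dots,S^k)$, let $X_k$ be the sum of $y_i^2$ over $S^k\setminus\bigcup_{l<k}S^l$. Let $X_k'$ be the sum of $y_i^2$ over $I\setminus\bigcup_{l\le k}S^l$, and let $X_k''$ be the cardinality of that set. Under $\mathsf Q^{\otimes k}$, each of these is a sum of independent $[0,1]$-valued variables. Their means are

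$$\phi_k=\sum_{i\in I}y_i^2p_iq_i^{k-1},\qquad\psi_k=\sum_{i\in I}y_i^2q_i^k,\qquad\sum_{i\in I}q_i^k\le n2^{-k}.$$

For any such sum $X$ and any $\Lambda>0$, Bernstein's inequality gives $|\sqrt X-\sqrt{\mathbb EX}|\le2\sqrt\Lambda$ except with probability $2e^{-\Lambda}$.

Take $\Lambda=(4C_1+1)\chi^3$ and apply (14) to these deviations for every $k\le M$. Let $k^*=\min(K',M)$. By Lemma 5, outside an event of probability $Ce^{-\chi}$, the masks of $j_1,j_2,\dots$ satisfy all three bounds for every $k\le k^*$. We draw three conclusions.

- The first $k^*$ blocks contribute $\sum_{k\le k^*}\sqrt{\phi_k}+O(M\sqrt\Lambda)$ to $\Sigma$.
- If $K'>M$, the remaining blocks contain $X_M''\le(1+2\sqrt\Lambda)^2$ samples. They contribute $O(\Lambda)$.
- Since $\phi_{k+l}\le2^{1-l}\psi_k$, we have $\sum_{k>k^*}\sqrt{\phi_k}\le C\sqrt{\psi_{k^*}}$. If $k^*=M$, then $\psi_{k^*}\le1$. If $k^*=K'$, then $X'_{k^*}=0$, so $\psi_{k^*}\le4\Lambda$.

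Hence $\Sigma=\Phi_I(H)+O(\chi^3)$. Proposition 3 gives $\Phi_I(H)=\Phi_I(\log m)+O(\sqrt\chi)$. Adding the two signs completes the proof. ∎

## E Auxiliary results

### E.1 Proof of Proposition 1

(a) Distinct components are orthogonal, and the labels in a component share their sign. Fix $j$ and a component $G\subseteq I_{s_j}$. If $G\cap S_j=\emptyset$, the preactivations on $G$ start negative and never move.

Otherwise, before time $\min_iT_i$, we have $b_j\ge\alpha/\beta$ and

$$\dot z_{ij}\ge\gamma b_j\sum_{k\in G}\eta_{kj}\,x_k^\top x_i\ge0\qquad(i\in G).$$

Once a neighbor of $i$ is captured, $z_{ij}$ increases at rate at least $c\alpha$ from a value at least $-\alpha$. By connectivity and (7), all of $G$ is captured in bounded time.

It remains to check Assumption 3. Order $G\setminus S_j$ by the time at which $z_{ij}$ first reaches zero. For $z_{ij}$ to get there, a neighbor must have had a nonnegative preactivation strictly earlier. By induction that neighbor is already captured, so $z_{ij}$ crosses zero immediately. This gives part (i). Neurons with empty masks capture nothing, which gives part (ii).

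(b) Fix $j$. We use the coefficients of the neuron in the span of the inputs, as in the dual variables of Lai et al. (2026). Write $w_j(t)=w_j(0)+\sum_kc_k(t)x_k$, so that $\dot c_k=a_j\eta_{kj}r_k$. On any interval $[0,t]$, let $\bar c\ge0$ be the maximum of $-c_k$ over all $k$ and all times.

If $\bar c>0$, consider the first time at which it is attained, by the index $k$ say. Then $z_{kj}\ge0$, since otherwise $c_k$ would be locally constant. The inner products between distinct inputs are nonpositive, so

$$0\le z_{kj}\le z_{kj}(0)-\bar c+\nu\bar c.$$

Thus $\bar c\le\alpha\max_k|u_j^\top x_k|/(1-\nu)$.

If $z_{ij}(0)<0$, then $c_i=0$ until $z_{ij}$ reaches zero. Up to that time, $z_{ij}\le z_{ij}(0)+\nu\bar c<0$ by hypothesis. So $z_{ij}$ never reaches zero. This gives the stated capture times and Assumption 3. ∎

### E.2 Proof of Proposition 2

The field $\mathbb K=\mathbb Q(y_1^2,\dots,y_n^2)$ is a field of rational functions. The elements $\|y_S\|^2$, for nonempty $S$, are pairwise non-proportional linear polynomials. An element of $\mathbb K$ becomes a square after adjoining square roots only if it is a square times a product of some of the radicands. By unique factorization, for nonempty $S$,

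$$\|y_S\|\notin\mathbb K_S:=\mathbb K\big(\|y_{S'}\|:S'\ne S\big).$$

Suppose $j,j'\in J_k$ have different masks, say $S_j\not\subseteq S_{j'}$. Choose $j_q\in J_q$ for $q<k$, and set $j_k=j'$. The mask $S_j$ meets $U_k$, whereas $S_{j_q}$ does not for $q<k$. So $S_j\not\subseteq S_{j_q}$ for all $q\le k$. The equations

$$\sum_{l\le q}(t_l-t_{l-1})\,\|y_{S_{j_q}\cap U_l}\|=1\qquad(q\le k)$$

form a triangular system with nonzero diagonal and coefficients in $\mathbb K_{S_j}$. Hence $t_1,\dots,t_k\in\mathbb K_{S_j}$.

In the corresponding equation for $j$, the number $\|y_{S_j}\|$ appears with a coefficient in $\mathbb K_{S_j}$ that is at least $t_1>0$. All other terms lie in $\mathbb K_{S_j}$. So $\|y_{S_j}\|\in\mathbb K_{S_j}$, a contradiction. ∎

### E.3 Proof of Proposition 3

The endpoint values correspond to $p_i=1/2$ and $p_i=1$, and $\sum_{k\ge1}2^{-k/2}=1+\sqrt2$. Let $H<H'\le|I|\log2$. We use $\mathsf P,\mathsf Q,W,\phi_k,\psi_k$ as defined in Appendix D, with primes for $H'$. Note that $p_i'>p_i$.

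*Monotonicity.* The numbers $e_k=1/(2\sqrt{\phi_k})$ increase strictly. Also, $\phi_k=\psi_{k-1}-\psi_k$, $\psi_0'=\psi_0$, and $\psi_k'<\psi_k$ for $k\ge1$. Concavity of the square root and summation by parts give

$$\Phi_I(H')-\Phi_I(H)\le\sum_{k\ge1}e_k(\phi_k'-\phi_k)=\sum_{k\ge1}(e_{k+1}-e_k)(\psi_k'-\psi_k)<0.$$

The boundary term vanishes because $\psi_k\le\phi_k\to0$.

*Continuity.* By (13), $\mathrm{KL}(\mathsf Q'\|\mathsf Q)=H'-\mathbb E_{\mathsf Q'}W\le H'-H$. The squared Hellinger distance is at most the Kullback–Leibler divergence. Applying this to each coordinate,

$$\sum_{i\in I}\Big[\big(\sqrt{p_i'}-\sqrt{p_i}\big)^2+\big(\sqrt{q_i'}-\sqrt{q_i}\big)^2\Big]\le H'-H.$$

The map $(u,v)\mapsto uv^{k-1}$ has Lipschitz constant at most $Ck2^{-k/2}$ on $[0,1]\times[0,2^{-1/2}]$. The triangle inequality in $\ell_2$ then gives

$$\big|\sqrt{\phi_k'}-\sqrt{\phi_k}\big|\le Ck2^{-k/2}\|y\|_\infty\sqrt{H'-H}.$$

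Summing over $k$ proves the claim. ∎

### E.4 Existence of flows satisfying Assumption 3(i)

Follow any gradient flow until the first time $t$ at which some uncaptured pairs $(i,j)$, with $i\in I_{s_j}$ and $t<T_i$, have $z_{ij}=0$. Continue for a short time along a gradient flow of the loss in which $\sigma(z_{ij})$ is replaced by $z_{ij}$ for these pairs.

The estimate in Lemma 1 and continuity give $\dot z_{ij}\ge\gamma b_j/2$. So these preactivations become positive at once, and the continuation is a gradient flow of $\mathcal L$. Each pair is treated at most once, so after at most $mn$ repetitions we obtain a flow satisfying Assumption 3(i). ∎
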